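# Safe Learners Need One Error Signal per Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with several objectives learns *safely* if its updates increase none of its losses. Balduzzi (2017) asked whether serving several objectives takes more degrees of freedom than backpropagation provides. We show that safe learning does, and we count them. A learner may replace its $N$ losses by $k$ surrogate objectives, or *error signals*, and combine their gradients with arbitrary coefficients. The main result is that, for generic losses in at least $2N-1$ weights, safe progress requires $k\ge N$ if the signals are analytic or, more generally, definable in an o-minimal structure. The bound is sharp. It comes from the rank of a commutator, which also bounds the curl of safe learning rules from below. Some hypothesis on the signals is essential: two infinitely differentiable signals suffice for any number of losses, although one generically does not. For strongly convex losses we determine exactly how far a single safe objective can go.

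## 1. Introduction

*"No man can serve two masters"*

Networks are routinely trained on many tasks at once, and an update that helps one task may damage another. There are two standard responses. The first folds the tasks into one objective and runs backprop. The second keeps all $N$ task gradients and searches among their combinations for a direction that harms no task. Is the second approach necessary? Could one cleverly designed objective do the same job? If not, could a handful?

Balduzzi (2017) formalized doing no harm as *safety*, and showed that it holds when the losses respect a family of commuting projections, or *type*. That paper closes by asking whether multiple objectives call for learning mechanisms richer than backprop, and proposes safety as the way to make the question precise. We answer the question in that form.

**Error signals.** The first contribution is a measure of how rich a safe mechanism must be. Functions $V_1,\dots,V_k$ of the weights are *sufficient* if, wherever all the losses can be decreased together to first order, some linear combination of the $\nabla V_j$ does so. The signals may be designed with complete knowledge of the losses, and need not be functions of them. The coefficients are unrestricted, so they may be signed, discontinuous, random or dependent on the past. Backprop on a fixed objective is the case $k=1$.

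**Twist.** The second contribution is an invariant that controls $k$. At a point where the losses are in balanced conflict, let $\tau$ project onto the span of their gradients and let $H$ be the Hessian of the balancing mixture. The *twist* $r$ is half the rank of the commutator $[\tau,H]$. The main result, theorem 2, is that in $D$ dimensions sufficient signals number at least
$$\min\{r+1,\;D-N+1\},$$
provided they are *tame*. Tameness covers analytic functions locally, and functions computed by finite networks with the usual activations.

For generic losses with $D\ge 2N-1$, the least number of sufficient signals is as follows (corollary 2).

| Signals allowed | Least number |
|---|---|
| Arbitrary $C^1$, or arbitrary $C^\infty$ | $2$ |
| $C^\infty$, with polynomially bounded rate of progress | $N$ |
| Tame (for tame losses) | $N$ |

**Implications.** No design of tame surrogate losses compresses $N$ generic tasks into fewer without giving up safety or progress. The obstruction already appears in linear regression. It also constrains tame rules that make no reference to objectives: the antisymmetric part of their Jacobian must reach rank $2r$ (theorem 3). For strongly convex losses, section 5 finds the exact set on which every safe objective stalls, and a condition that is necessary and sufficient for backprop to be enough.

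**Scope and related work.** Safe directions built from all $N$ gradients go back to Mukai (1980), Fliege & Svaiter (2000) and Désidéri (2012). They are widely used in deep learning (Sener & Koltun, 2018; Quinton & Rey, 2024), and Hu et al. (2026) give a general convergence theory. These works supply the upper bound $k\le N$.

Whether such methods improve on a single objective is disputed (Kurin et al., 2022; Xin et al., 2022). The closest negative result we know is due to Hu et al. (2023): fixed *linear* combinations of the losses miss parts of the Pareto front of certain nonconvex models. Our bounds concern the updates, hold for nonlinear surrogates, and rule out every $k<N$. Ninou et al. (2025) show that learning can tolerate non-gradient terms. We show that safe learning requires them.

Several tools are borrowed. The local description of Pareto sets is in the spirit of Smale (1973). Counting gradients by the rank of a two-form goes back to Pfaff and Darboux; Browning & Chiappori (1998) use a related rank test to count decision makers in a household. Theorem 1 applies a classical controllability test, and small switching cycles around balanced points were studied by Johnson (2005). Theorem 4 adapts the oscillatory construction of Nash (1954); approximation of vector fields by such Clebsch representations appears in Chern et al. (2017). Theorem 5(b) is a converse Lyapunov construction, compare Lin et al. (1996). The main new step is the rescaling argument of section 3.3.

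We count distinct objectives. We do not count backward passes, since one pass computes any combination whose coefficients are known. As in Balduzzi (2017), safety is a first-order condition imposed throughout a region, rather than along one trajectory.

**Terminology.** Smooth means $C^\infty$. Norms are Euclidean, projections are orthogonal, and $\Delta$ is the probability simplex in $\mathbb R^N$. The letters $c,C$ denote strictly positive constants that may change from line to line.

## 2. Error Signals

### 2.1. Sufficient signals

Fix smooth losses $\ell_1,\dots,\ell_N:\mathbb R^D\to\mathbb R$ with $N\ge2$. All weights are shared, so this is an *open game* in the sense of Balduzzi (2017). An update moves $w$ in a direction $-\zeta$. The vector $\zeta$ is **safe** at $w$ if $\langle\zeta,\nabla\ell_n(w)\rangle\ge0$ for all $n$, and **strictly safe** if all the inequalities are strict. Put
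$$\gamma(w)=\min_{\lambda\in\Delta}\Big|\sum_n\lambda_n\nabla\ell_n(w)\Big|,\qquad P=\{w:\gamma(w)=0\}.$$
Elements of $P$ are **Pareto points**. No vector is strictly safe at a Pareto point. Elsewhere the shortest convex combination $\zeta$ of the gradients satisfies $\langle\zeta,\nabla\ell_n\rangle\ge\gamma^2>0$ for all $n$.

**Definition 1.** *Functions $V_1,\dots,V_k$ of class $C^1$ are **sufficient signals** on an open set $U$ if for every $w\in U\setminus P$ there is $\alpha\in\mathbb R^k$ such that $\sum_j\alpha_j\nabla V_j(w)$ is strictly safe. They have **polynomial margin** if there are $c>0$ and an integer $q\ge1$ such that $\alpha$ can always be chosen with*
$$|\alpha|\le1\quad\text{and}\quad\Big\langle\sum_j\alpha_j\nabla V_j(w),\nabla\ell_n(w)\Big\rangle>c\,\gamma(w)^q\quad\text{for all }n.\tag{1}$$

The losses themselves are $N$ sufficient signals on $\mathbb R^D$, with polynomial margin.

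The admissible $\alpha$ at a point form a convex set, and each remains admissible nearby. A partition of unity therefore yields a *continuous* admissible choice of $\alpha$ on $U\setminus P$. Dividing by the norm, we can arrange $|\alpha|=1$. Both steps preserve (1).

### 2.2. Types and twist

**Definition 2.** *A Pareto point $w^*$ is **regular** if the gradients $g_n=\nabla\ell_n(w^*)$ are affinely independent, the unique $\lambda\in\Delta$ with $\sum_n\lambda_ng_n=0$ has no zero entry, and $H=\sum_n\lambda_n\nabla^2\ell_n(w^*)$ is invertible. At a regular point set*
$$G=\operatorname{span}\{g_1,\dots,g_N\},\qquad E=G^\perp,\qquad T=H^{-1}G,$$
*and let $\tau,\pi$ be the projections onto $G,E$. The **twist** is*
$$r=\dim(G+HG)-\dim G.$$
*The point is **irreducible** if $G+HG+\dots+H^{D-1}G=\mathbb R^D$.*

Here $\dim G=\dim T=N-1$ and $\dim E=D-N+1$. The pair $\{\tau,\pi\}$ is a type that separates contested directions from uncontested ones. We have $r=\operatorname{rank}(\pi H\tau)$, so the commutator $[\tau,H]=\tau H\pi-\pi H\tau$ has rank $2r$. Since $H(T+G)=G+HG$, also
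$$\dim\pi T=r.\tag{2}$$
Section 6 shows that irreducible points of twist $N-1$ are the generic case when $D\ge 2N-2$.

Whenever we work near a regular point we translate it to the origin. The first lemma says that safe vectors nearby lie almost in $E$.

**Lemma 1.** *On a small ball $U$ around a regular Pareto point there is a smooth map $\nu:U\to E$ such that*

*(a) $\nu(w)=\pi Hw+O(|w|^2)$;*

*(b) $\gamma\le|\nu|\le2\gamma$, so that $P\cap U=\{\nu=0\}$;*

*(c) if $\zeta$ is safe at $w$, then $\langle\zeta,\nu(w)\rangle\ge0$ and $|\tau\zeta|\le C|w|\,|\pi\zeta|$.*

*Proof.* For small $w$ the vectors $\tau\nabla\ell_n(w)$ are the vertices of a simplex in $G$ with $0$ in its interior. Let $\lambda_n(w)\ge c$ be the barycentric coordinates of $0$, which are smooth in $w$. Put $\nu=\sum_n\lambda_n(w)\nabla\ell_n(w)\in E$. Since $\pi g_n=0$, expanding $\nu=\sum_n\lambda_n(w)\,\pi\nabla\ell_n(w)$ gives (a).

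Clearly $\gamma\le|\nu|$. Any convex combination of the gradients equals $\nu+z$, where $z=\sum_nu_n\nabla\ell_n(w)$ and $\sum_nu_n=0$. Affine independence gives $|\tau z|\ge c|u|$, while $|\pi z|\le C|w||u|$. So $|\pi z|\le|\tau z|$ on a small ball, and $|\nu|\le|\nu+\pi z|+|\tau z|\le2|\nu+z|$. This proves (b).

If $\zeta$ is safe then
$$0\le\langle\zeta,\nabla\ell_n(w)\rangle\le\langle\zeta,\nu(w)\rangle/\lambda_n(w)\le C|w||\zeta|.$$
Hence $|\langle\zeta,g_n\rangle|\le C|w||\zeta|$ for all $n$, and so $|\tau\zeta|\le C|w||\zeta|$. Shrinking $U$ gives (c). □

By (a), the map $w\mapsto(H^{-1}\tau Hw,\nu(w))\in T\times E$ is a diffeomorphism near the origin. Its inverse $W$ satisfies
$$\nu(W(x,y))=y,\qquad W(x,y)=x+H^{-1}y+O(|x|^2+|y|^2).\tag{3}$$
In particular $P$ is locally the manifold $\{y=0\}$, with tangent space $T$ at the origin.

### 2.3. Tame functions

Fix an o-minimal structure on the real field, and call sets and maps **tame** if they are definable in it. A family $\{S_\theta\}$ is tame if $\{(\theta,z):z\in S_\theta\}$ is. The structure $\mathbb R_{\mathrm{an},\exp}$ is a good default. It contains semialgebraic functions, $\exp$, $\log$, restrictions of analytic functions to compact boxes, and their compositions. We use four standard facts (van den Dries, 1998; van den Dries & Miller, 1996).

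T1. Sets defined from tame sets by first-order formulas are tame. In particular, derivatives of tame functions are tame.

T2. In a tame family of nonempty sets, a point of each set can be chosen as a tame function of the parameter.

T3. A tame map on a ball or cube is $C^2$ on an open subset of full measure.

T4. For a tame family of functions $[0,1]\to\mathbb R$ there is an $M$ such that, for each member, removing finitely many points leaves at most $M$ intervals, on each of which the function is continuous and monotone.

## 3. Twisted Games Need Many Signals

Two warmups precede the main theorem. The first explains why one signal fails. The second suggests the right count.

### 3.1. Warmup: When is backprop safe?

Safety is reciprocal. The inequality $\langle\nabla V,\nabla\ell_n\rangle\ge0$ says that descending $V$ does not harm $\ell_n$, and also that descending $\ell_n$ does not harm $V$. So if training on varying mixtures of the losses can go around a loop, then $V$ is constant on the loop.

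**Theorem 1.** *Let $w^*$ be an irreducible regular Pareto point. Any $C^1$ function $V$ whose gradient is safe near $w^*$ is constant near $w^*$. If $D\ge N+1$, then no single signal is sufficient on any neighborhood of $w^*$.*

*Proof.* Consider the control system $\dot w=-\sum_n(\lambda_n+u_n)\nabla\ell_n(w)$ with $\sum_nu_n=0$. Its linearization at the equilibrium $(w^*,0)$ is $\dot x=-Hx-\sum_nu_ng_n$. The inputs span $G$, so irreducibility is Kalman's rank condition.

The linear test (Coron, 2007, theorem 3.8) then gives the following. For every $\varepsilon>0$, any two points close enough to $w^*$ are joined, in either order, by a trajectory of duration $\varepsilon$ with a measurable control $|u|\le\varepsilon$. For small $\varepsilon$ these trajectories stay near $w^*$ and have $\lambda_n+u_n>0$. Thus $V$ does not increase along them, and it is constant near $w^*$.

If $V$ alone is sufficient, then off $P$ the numbers $\langle\nabla V,\nabla\ell_n\rangle$ share a strict sign, which is locally constant. By (3), $P$ has codimension at least two, so its complement in a small ball is connected and dense. Hence one of $\pm\nabla V$ is safe on the ball. Then $V$ is constant near $w^*$, a contradiction. □

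### 3.2. Warmup: How many signals does linear regression need?

Regression tasks with common inputs and different labels have losses
$$\ell_n(w)=\tfrac12w^\intercal Hw+\langle g_n,w\rangle$$
up to constants. Suppose $H$ is positive definite and the origin is a regular Pareto point. Then $\nu=\pi Hw$, and every $\zeta\in E$ satisfies $\langle\zeta,\nabla\ell_n\rangle=\langle\zeta,\nu\rangle$ for all $n$. There are two natural families of sufficient signals near the origin.

(i) Take $D-N+1$ linear functions whose gradients span $E$. They can produce $\zeta=\nu$.

(ii) Take $r$ linear functions whose gradients span $\pi HG$, together with $V_0=\frac12|\sigma Hw|^2$, where $\sigma$ projects onto $(G+HG)^\perp$. If $\nu$ is not orthogonal to $\pi HG$, the linear signals suffice. Otherwise $\sigma\nu=\nu$, so $\nabla V_0=H\nu$ lies in $E$, and $\langle H\nu,\nu\rangle>0$ off $P$.

Thus $\min\{r+1,D-N+1\}$ polynomial signals are enough. Note also that the safe rule $\zeta=\pi Hw$ is not a gradient when $r>0$: its Jacobian minus its transpose is $\pi H-H\pi=[H,\tau]$.

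### 3.3. The twist bounds the number of signals

The count in the warmup cannot be beaten, whatever the losses.

**Theorem 2.** *Let $V_1,\dots,V_k$ be sufficient signals on a ball around a regular Pareto point of twist $r$. Suppose that the signals are either (i) tame, or (ii) smooth with polynomial margin. Then*
$$k\ge\min\{r+1,\;D-N+1\}.$$

The proof studies the graph of a safe rule inside $\mathbb R^D\times\mathbb R^D$, with coordinates $(w,\zeta)$ and two-form
$$\Omega=d\langle\zeta,dw\rangle=\sum_id\zeta_i\wedge dw_i.$$
Near $P$, the position $w$ almost lies in $T$. The update $\zeta$ almost lies in $E$, and for topological reasons it takes every direction in $E$. So the rescaled graph approximates $T\times E$, on which $\Omega$ has rank $2r$. Tameness transfers this rank to the graph, whereas $k$ signals can only produce rank $2(k-1)$.

**Definition 3.** *A set $S\subset\mathbb R^D\times\mathbb R^D$ is an **$\varepsilon$-cover at scale $(\delta,\rho)$**, where $\delta,\rho>0$, if every $(t,\eta)\in T\times E$ with $|t|,|\eta|\le1$ lies within distance $\varepsilon$ of $(w/\delta,\zeta/\rho)$ for some $(w,\zeta)\in S$.*

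For small $\delta>0$ define the compact set
$$Z_\delta=\{W(x,y):|x|\le\delta,\ |y|=\delta^2\}\subset U\setminus P.$$

**Lemma 2.** *Let $\xi$ be a continuous, safe, nowhere zero vector field on $U\setminus P$. Suppose that for each $p\in P\cap U$ there is a proper subspace $E_p\subsetneq E$ with $\operatorname{dist}(\pi\xi(w),E_p)\to0$ as $w\to p$. Then for all small $\delta$, and all $0<\rho<\min_{Z_\delta}|\pi\xi|$, the graph of $\xi$ is a $C\delta$-cover at scale $(\delta,\rho)$. The constant $C$ depends only on the losses and the Pareto point.*

*Proof.* The minimum is strictly positive by lemma 1(c). Fix $t\in T$ with $|t|\le1$ and let $p=W(\delta t,0)$. Since $E_p$ is nowhere dense in $E$, it is enough to treat $\eta\notin E_p$ with $|\eta|\le1$.

Let $B$ be the closed ball of radius $\delta^2$ in $E$, and put $f(y)=\pi\xi(W(\delta t,y))$ on $B\setminus\{0\}$. Choose $s\in(0,\delta^2)$ so small that
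$$\operatorname{dist}(f(y),E_p)<\operatorname{dist}(\rho\eta,E_p)\quad\text{for }0<|y|\le s.\tag{4}$$
Let $\chi:B\to[0,1]$ be continuous, zero near the origin, and equal to one for $|y|\ge s$. Then $\chi f$ is continuous on $B$.

On $\partial B$ we have $\langle f(y),y\rangle\ge0$ by lemma 1(c) and (3), and $|f(y)|>\rho$. The linear homotopy from $\chi f$ to the identity therefore has no zero on $\partial B$, so $\chi f$ has Brouwer degree one at $0$. The segment from $0$ to $\rho\eta$ misses $f(\partial B)$, so the degree at $\rho\eta$ is also one. Thus $\chi(y)f(y)=\rho\eta$ for some $y\in B$. Multiplying by $\chi$ does not increase distance to $E_p$, so (4) forces $|y|>s$. Hence $f(y)=\rho\eta$.

Let $w=W(\delta t,y)$. Then $w=\delta t+O(\delta^2)$ by (3), and $|\xi(w)-\rho\eta|=|\tau\xi(w)|\le C\delta\rho$ by lemma 1(c). □

**Lemma 3.** *For every tame family $\{S_\theta\}$ of subsets of $\mathbb R^D\times\mathbb R^D$ there is $\varepsilon>0$ with the following property. If $S_\theta$ is an $\varepsilon$-cover at some scale, then there are an open ball $O\subset\mathbb R^D$ and a tame injective $C^2$ map $\phi:O\to S_\theta$ such that $\phi^*\Omega$ has rank at least $2r$ throughout $O$.*

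*Proof.* The space $T\times E$ has dimension $D$. Fix a linear isomorphism $\iota:\mathbb R^D\to T\times E$ that maps $Q=[0,1]^D$ into the unit ball. On $T\times E$,
$$\Omega\big((t,\eta),(t',\eta')\big)=\langle\eta,\pi t'\rangle-\langle\eta',\pi t\rangle,$$
so $\iota^*\Omega$ has rank $2r$ by (2).

Consider all $(\theta,\varepsilon,\delta,\rho)$ for which $S_\theta$ is an $\varepsilon$-cover at scale $(\delta,\rho)$. By T1 and T2 we can choose $\phi(u)=(w(u),\zeta(u))\in S_\theta$, tame jointly in $u\in Q$ and these parameters, such that $\Phi=(w/\delta,\zeta/\rho)$ satisfies $|\Phi-\iota|\le\varepsilon$ on $Q$.

Apply T4 to the coordinates of $\Phi-\iota$ along axis-parallel segments. The resulting $M$ is independent of all four parameters. Each monotone piece has variation at most $2\varepsilon$, so Fubini's theorem gives
$$\int_Q|\partial_i(\Phi-\iota)_j|\le2M\varepsilon\qquad(i\le D,\ j\le2D).$$
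Sum over $i$ and $j$ and use T3. There is a ball $O\subset Q$ on which $\Phi$ is $C^2$ and its Jacobian satisfies $\|J_\Phi-\iota\|<5MD^2\varepsilon$.

Now fix $\varepsilon$ small in terms of $M$, $D$ and $\iota$. Since $O$ is convex and $\iota$ is injective, $\Phi$ is injective on $O$. Since rank is lower semicontinuous, $\Phi^*\Omega$ has rank at least $2r$ on $O$. Finally $\phi^*\Omega=\delta\rho\,\Phi^*\Omega$. □

*Proof of theorem 2.* Assume $k<D-N+1=\dim E$. We show that $k\ge r+1$.

As in section 2.1, choose continuous coefficients with $|\alpha|=1$ such that $\xi=\sum_j\alpha_j\nabla V_j$ is strictly safe on $U\setminus P$. For $p\in P\cap U$ let $E_p=\operatorname{span}\{\pi\nabla V_j(p)\}$, which is a proper subspace of $E$. The coefficients are bounded and the gradients are continuous, so lemma 2 applies. The graph of $\xi$ lies in
$$S(V)=\Big\{\Big(w,\sum_ja_j\nabla V_j(w)\Big):w\in U,\ |a|=1\Big\}.$$

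*Case (i).* The set $S(V)$ is tame, and by lemma 2 it is an $\varepsilon$-cover at some scale for every $\varepsilon>0$. Lemma 3 gives $\phi=(w,\zeta):O\to S(V)$ with $\operatorname{rank}\phi^*\Omega\ge2r$. By T2 there is a tame map $a:O\to\mathbb R^k$ with $|a|=1$ and $\zeta=\sum_ja_j\nabla V_j(w)$. By T3 we may shrink $O$ so that $a$ and every $V_j\circ w$ are $C^2$. The chain rule gives $\langle\zeta,dw\rangle=\sum_ja_j\,d(V_j\circ w)$. Differentiating,
$$\phi^*\Omega=\sum_{j=1}^kda_j\wedge d(V_j\circ w).\tag{5}$$
Since $\sum_ja_j\,da_j=0$, at each point one of the $da_j$ is a linear combination of the others. So (5) is a sum of $k-1$ wedge products and has rank at most $2(k-1)$. Therefore $k\ge r+1$.

*Case (ii).* Choose $\alpha$ to satisfy (1) as well. By lemma 1(b) and (c), $|\pi\xi|\ge c\delta^{2q}$ on $Z_\delta$. For small $\delta$ we may therefore take $\rho=\delta^{2q+1}$ in lemma 2.

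Let $\tilde V_j$ be the Taylor polynomial of $V_j$ of degree $2q+2$ at the origin. The points used in the cover have $|w|\le2\delta$, where
$$|\nabla V_j-\nabla\tilde V_j|\le C\delta^{2q+2}=C\delta\rho.$$
Hence the fixed semialgebraic set $S(\tilde V)$ is a $C\delta$-cover at some scale for every small $\delta$. Case (i) used only tameness and this covering property, so it applies to $\tilde V$. □

*Remark 1 (preconditioning).* The proof of theorem 2 never uses that the fields $\nabla\ell_n$ are gradients. Suppose updates are multiplied by a smooth invertible matrix $A(w)$, as in natural gradient descent. Running the proof on the fields $A^\intercal\nabla\ell_n$ gives the same bound with
$$r=\dim\big(G+HA(w^*)^\intercal G\big)-\dim G.$$
A preconditioner removes the twist exactly when $HA(w^*)^\intercal G=G$. Newton's choice $A(w^*)=H^{-1}$ does so.

At the cost of one signal, the failure occurs at a definite distance from $P$, uniformly over the parameters of any fixed architecture.

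**Corollary 1.** *Suppose there is a regular Pareto point of twist $r$. Let $\{V_1^\theta,\dots,V_k^\theta\}$ be a tame family of $C^1$ signals with $k<r$. There is a compact set $Z$, disjoint from $P$, such that for every $\theta$ there is a point of $Z$ at which no linear combination of the $\nabla V_j^\theta$ is strictly safe.*

*Proof.* Define $S_\theta$ like $S(V^\theta)$, but with $a$ ranging over $\mathbb R^k$. Take $\varepsilon$ from lemma 3 and let $Z=Z_\delta$ with $\delta$ small compared with $\varepsilon$. If the claim fails for some $\theta$, a partition of unity gives a continuous strictly safe combination $\xi$ on $Z$.

For each $t\in T$ with $|t|\le1$, the direction of $\pi\xi(W(\delta t,y))$ is homotopic to $y/|y|$ on the sphere $|y|=\delta^2$. It therefore takes every value in the unit sphere of $E$. Scalar multiples of $\xi$ are allowed in $S_\theta$, so (3) and lemma 1(c) show that $S_\theta$ is a $C\delta$-cover at scale $(\delta,1)$, with $C$ independent of $\theta$. Lemma 3 and (5) give $2r\le2k$, a contradiction. □

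### 3.4. Comparison with general learning rules

A plasticity rule need not come with any objectives. Its departure from being a gradient is measured by its **curl** $J_\xi-J_\xi^\intercal$, where $J_\xi$ is the Jacobian.

**Theorem 3.** *Let $\xi$ be a continuous tame vector field near a regular Pareto point, which is safe and does not vanish off $P$. Then every neighborhood of the point contains an open set on which $\xi$ is $C^1$ and*
$$\operatorname{rank}(J_\xi-J_\xi^\intercal)\ge\operatorname{rank}[\tau,H].$$

*Proof.* If $r=0$ this is T3, so assume $r\ge1$; then $E\neq0$. We have $\langle\xi(W(x,y)),y\rangle\ge0$ for small $x,y$. Letting $y\to0$ along each ray shows that $\pi\xi=0$ on $P\cap U$. So lemma 2 applies with $E_p=0$, on a ball $U$ as small as we like.

Apply lemma 3 to the graph of $\xi$ over $U$. The resulting map $\phi=(w,\xi\circ w)$ is injective, so $w$ is injective, and $w(O)$ is open by invariance of domain. By T3, $\xi$ is $C^1$ on a nonempty open subset of $w(O)$. Over that subset $\phi^*\Omega$ is the pullback by $w$ of $d\langle\xi,dw\rangle$, whose matrix is the curl up to sign. Pullback does not increase rank. □

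The rule $\pi Hw$ of section 3.2 attains the bound.

## 4. Two Smooth Signals

Theorem 2 is false without its hypotheses on the signals. If they may oscillate ever faster near $P$, then the number of losses is irrelevant.

**Theorem 4.** *For any losses there are smooth functions $V_+,V_-:\mathbb R^D\to\mathbb R$ and $\alpha:\mathbb R^D\to[0,1]$ such that*
$$\xi=\alpha\nabla V_++(1-\alpha)\nabla V_-$$
*vanishes on $P$ and is strictly safe everywhere else.*

*Proof.* We encode many local safe directions in one complex function, at well separated frequencies. Unless stated otherwise, constants depend only on $D$.

*A cover.* Fix $s_0\in(0,1/100]$, to be chosen later. Let $s(w)$ be the supremum of those $t\in(0,s_0]$ for which some unit vector $v$ satisfies
$$\langle v,\nabla\ell_n(w')\rangle>t\,|\nabla\ell_n(w')|\quad\text{for all }n\text{ and all }|w'-w|<t.$$
Set $s(w)=0$ if there is no such $t$. If $t$ works at $w$ and $|w-w'|<t$, then $t-|w-w'|$ works at $w'$. So $s$ is $1$-Lipschitz. It vanishes exactly on $P$.

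Choose a maximal family of points $w_j\notin P$ such that the balls $B(w_j,s_j^2/8)$ are disjoint, where $s_j=s(w_j)$. The function $s^2$ is $\frac1{50}$-Lipschitz. By maximality, every $w\notin P$ satisfies $|w-w_j|\le s_j^2/4+|w-w_j|/400$ for some $j$. Hence the balls $B(w_j,s_j^2/2)$ cover the complement of $P$. On $B_j=B(w_j,s_j^2)$,
$$|s-s_j|\le s_j/100\quad\text{and}\quad|1/s-1/s_j|\le2.\tag{6}$$
Intersecting balls $B_j$ have comparable radii. By comparing volumes, each meets fewer than $M$ others, where $M$ depends only on $D$. Assign colors $m_j\in\{1,\dots,M\}$ greedily, so that intersecting balls have different colors.

*The signals.* Choose unit vectors $v_j$ with $\langle v_j,\nabla\ell_n\rangle>\frac12s_j|\nabla\ell_n|$ on $B_j$ for all $n$. Fix a smooth $\chi:\mathbb R^D\to[0,1]$, compactly supported in the open unit ball and equal to one on the ball of radius $\frac12$. Define
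$$a_j(w)=e^{-1/s_j}\chi\Big(\frac{w-w_j}{s_j^2}\Big),\qquad\psi_j(w)=s_j^{2m_j}a_j(w)\exp\big(i\,s_j^{-4m_j}\langle v_j,w\rangle\big),$$
$$\psi=\sum_j\psi_j=x+iy,\qquad h=\sum_{j,l:\ m_j<m_l}\operatorname{Im}(\bar\psi_j\psi_l).$$
The sums are locally finite off $P$, with boundedly many nonzero terms at each point. By (6), every partial derivative of $\psi$ or $h$ is $O(s^{-b}e^{-1/s})$, where $b$ and the implied constant also depend on its order. Since $s\le\operatorname{dist}(\cdot,P)$, both functions are smooth on $\mathbb R^D$ and vanish to infinite order on $P$. For small $s_0$ we have $|x|\le1$. Put
$$V_\pm=\pm2y-xy-h,\qquad\alpha=\tfrac12(1+x).$$
Then $\xi=x\nabla y-y\nabla x-\nabla h=\operatorname{Im}(\bar\psi\nabla\psi)-\nabla h$, which vanishes on $P$.

*Safety.* We have $\operatorname{Im}(\bar\psi_j\nabla\psi_j)=a_j^2v_j$ and
$$\nabla\operatorname{Im}(\bar\psi_j\psi_l)=\operatorname{Im}(\bar\psi_j\nabla\psi_l)-\operatorname{Im}(\bar\psi_l\nabla\psi_j).$$
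Distinct balls of the same color are disjoint, so
$$\xi=\sum_ja_j^2v_j+2\sum_{m_j<m_l}\operatorname{Im}(\bar\psi_l\nabla\psi_j).$$
By (6), $|\psi_l|\le Ce^{-1/s}s^{2m_l}$ and $|\nabla\psi_j|\le Ce^{-1/s}s^{-2m_j}$. The second sum therefore has norm at most $Ce^{-2/s}s^2$. Every term of the first sum is safe, and off $P$ at least one has $a_j^2\ge e^{-4}e^{-2/s}$. Hence
$$\langle\xi,\nabla\ell_n\rangle\ge e^{-2/s}(cs-Cs^2)\,|\nabla\ell_n|.$$
No $\nabla\ell_n$ vanishes off $P$, so taking $s_0<c/C$ completes the proof. □

These signals are infinitely flat along $P$ and oscillate without bound. Theorem 2 shows that no better construction can make them tame, or give them polynomial margin, once its bound exceeds two. The contrast recalls Hilbert's thirteenth problem, where superpositions that exist among continuous functions (Kolmogorov, 1957) do not exist among analytic ones.

## 5. Convex Games

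For strongly convex losses the case of one objective can be solved globally. Assume $\mu I\preceq\nabla^2\ell_n\preceq LI$ for all $n$, with $\mu>0$, and let $\kappa=L/\mu$.

Call a set *invariant* if it is forward invariant under each of the flows $\dot w=-\nabla\ell_n(w)$. Every nonempty closed invariant set contains the minimizer of $\ell_1$, so there is a smallest such set $F$. We call it the **forgetting set**. It is the closure of the weights reachable from any task's minimizer by training on the tasks one at a time.

**Theorem 5.** *(a) If $V$ is $C^1$ and $\nabla V$ is safe everywhere, then $\nabla V=0$ on $F$.*

*(b) There is a smooth $V$ whose gradient is safe everywhere and strictly safe off $F$. In particular $P\subseteq F$.*

*(c) Suppose the gradients are affinely independent at every Pareto point. Then $F=P$ if and only if $HK\subseteq K$ at every Pareto point, where $K$ is the convex cone generated by the gradients and $H$ is the Hessian of the balancing mixture.*

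*Proof.* (a) The function $V$ does not increase along any of the flows. The flow of $\ell_1$ carries every point to its minimizer, so $V$ attains its minimum there. The set of minimizers of $V$ is nonempty, closed and invariant. It therefore contains $F$.

(b) Each flow contracts distances by the factor $e^{-\mu t}$ and maps $F$ into itself. So $f=\operatorname{dist}(\cdot,F)$ satisfies $\langle\nabla f,\nabla\ell_n\rangle\ge\mu f$ almost everywhere. Let $f_i$ be a mollification of $f$ at radius $1/i$. Since $|\nabla f|\le1$,
$$\langle\nabla f_i,\nabla\ell_n\rangle\ge\mu(f_i-\kappa/i).$$
Let $\beta$ be smooth, zero on $(-\infty,0]$, with $\beta'>0$ on $(0,\infty)$. Put $V=\sum_ic_i\,\beta(f_i-\kappa/i)$, where $c_i>0$ decay fast enough for all derivatives to converge locally uniformly. Every term has a safe gradient. At a point outside $F$, the terms with large $i$ have strictly safe gradients.

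(c) By (b), $F=P$ exactly when $P$ is invariant. Let $w(\lambda)$ minimize $\sum_n\lambda_n\ell_n$, so that $P=w(\Delta)$. Implicit differentiation gives the derivative $u\mapsto-H^{-1}\sum_nu_ng_n$. By affine independence, $\lambda\mapsto w(\lambda)$ is an embedding of $\Delta$.

The tangent cone of $\Delta$ at $\lambda$ is generated by the vectors $e_n-\lambda$, whose images are $-H^{-1}g_n$. So the tangent cone of $P$ is $-H^{-1}K$. By the theorem of Nagumo (1942), a closed set is forward invariant under a Lipschitz field if and only if the field lies in its tangent cone at each of its points. Here the condition reads $-g_n\in-H^{-1}K$ for all $n$, that is, $HK\subseteq K$. □

At a regular point $K=G$, and the condition in (c) is $[\tau,H]=0$. Commutation enters Balduzzi (2017) as part of a sufficient condition for safety. Here it is necessary for safe backprop to reach the Pareto set.

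*Example 1 (stalling is costly).* For $\mu\le\frac12$, so that $\kappa=1/\mu$, let
$$\ell_1=\tfrac12\big(\mu(w_1-1)^2+w_2^2\big),\qquad\ell_2=\tfrac14\big((w_1+w_2)^2+\mu(w_1-w_2)^2\big).$$
Start at the minimizer $(1,0)$ of $\ell_1$ and follow the flow of $\ell_2$ for time $\log2$. This reaches a point of $F$ with $|w_2|=2^{-1-\mu}-\frac14>\frac1{10}$, where $\ell_1>1/200$ and $\ell_2>0$. Every safe objective is stationary there. Yet at the origin $\ell_2=0$, and $\ell_1=\mu/2$ is smaller by a factor of more than $\kappa/100$.

## 6. Neural Networks

It remains to show that twisted points are typical. Start from arbitrary smooth losses, for instance those of a network with smooth activations on $N$ datasets. Add a linear tilt and a per-weight decay:
$$\tilde\ell_n(w)=\ell_n(w)+\langle b_n,w\rangle+\tfrac12w^\intercal\Lambda w,\qquad\Lambda\text{ diagonal}.\tag{7}$$
The perturbation may be as small as desired.

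**Lemma 4.** *Let $D\ge2N-2$. For almost every $(b_1,\dots,b_N,\Lambda)$ and almost every $\lambda\in\Delta$, each critical point of $\sum_n\lambda_n\tilde\ell_n$ is an irreducible regular Pareto point of twist $N-1$.*

*Proof.* Fix $\lambda$ with no zero entry. Given $(w,g_1,\dots,g_{N-1},\Lambda)$, define $g_N$ by $\sum_n\lambda_ng_n=0$ and set $b_n=g_n-\nabla\ell_n(w)-\Lambda w$. This parametrizes all pairs consisting of a perturbation and a critical point $w$ of the mixture. The map $(w,g_1,\dots,g_{N-1},\Lambda)\mapsto(b,\Lambda)$ is smooth, between spaces of equal dimension $(N+1)D$. It therefore sends null sets to null sets.

Put $H=\sum_n\lambda_n\nabla^2\ell_n(w)+\Lambda$. Let $R$ be the product of $\det H$, of $\det(g_1,Hg_1,\dots,H^{D-1}g_1)$, and of the Gram determinant of the $2N-2$ vectors $g_n,Hg_n$ with $n<N$. Where $R\neq0$, the point $w$ has all the required properties.

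For fixed $w$, $R$ is a polynomial in $(g,\Lambda)$, and it is not identically zero. To see this, take $\Lambda=t\operatorname{diag}(1,\dots,D)$ with $t$ large, so that $H$ has distinct nonzero eigenvalues. Then take a cyclic vector $g_1$ for $H$ and set $g_n=H^{2n-2}g_1$ for $n<N$.

So $\{R=0\}$ is null, and so is its image. The set of bad triples $(\lambda,b,\Lambda)$ is $\sigma$-compact, hence measurable, and Fubini's theorem finishes the proof. □

**Corollary 2.** *Let $\ell_1,\dots,\ell_N$ be smooth and bounded below, with $D\ge2N-1$. For almost every $b$ and almost every positive definite diagonal $\Lambda$, the least number of signals sufficient on $\mathbb R^D$ for the losses (7) is*

*(a) exactly $2$ among $C^1$ signals, and among smooth signals;*

*(b) exactly $N$ among smooth signals with polynomial margin;*

*(c) at least $N$ among tame signals and among analytic signals, with equality if the losses belong to the same class.*

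*Proof.* Every mixture of the losses (7) is coercive and so has a critical point. By lemma 4 there is an irreducible regular Pareto point of twist $N-1$. Theorems 1 and 4 give (a). Since $D-N+1\ge N$, and analytic functions are tame on balls, theorem 2 gives the lower bounds in (b) and (c). The losses themselves give the upper bounds. □

## 7. Conclusion

Safe learning on conflicting objectives needs more than backprop. For generic losses, a learner built from analytic or tame objectives needs one error signal for each loss, however it combines them. What can be saved in special cases is limited by the twist, the failure of the Hessian to respect the type defined by the conflict.

The lower bounds need actual conflict. They say nothing near a point that minimizes all the losses at once, and remark 1 shows that a preconditioner adapted to the Hessian can evade them. We have not treated nonsmooth losses or degenerate Pareto points. Nor have we determined how fast the size of an architecture with few signals must grow with the accuracy demanded in corollary 1.

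**Safety and biological learning.** Balduzzi (2017) raised the possibility that brains gain something by not using backprop. Theorem 3 identifies one such gain. Consider a continuous tame plasticity rule that protects $N$ generic objectives and stops only at Pareto points. If there are at least $2N-2$ weights, its curl must reach rank at least $2(N-1)$. Non-gradient terms of the kind studied by Ninou et al. (2025) are then a requirement for doing no harm.
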